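# Power-mean strong duality for higher-order symmetric multiobjective fractional programming problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Ying's pair of higher-order symmetric dual multiobjective fractional programs, with $C^2$ data and with closed convex cones in place of orthants. Assume Ying's normalization, positivity and regularity hypotheses, together with weak duality. We prove that a local weakly efficient primal solution yields a dual solution which globally maximizes a weighted power mean of the normalized ratios, among all nonnegative dual values with the same multiplier. It is properly efficient among these values if and only if they are bounded. For two or more objectives the power-mean inequality is best possible. The extremal examples disprove the unconditional proper efficiency asserted in Ying's strong duality theorem, whereas the corresponding assertion in the converse theorem is shown to be true. Under higher-order convexity and a convexity condition on the denominators, we also find a sharp explicit exponent.

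**Mathematics Subject Classification (2020)** 90C29; 90C32; 90C46.

**Keywords:** Higher-order symmetric duality, multiobjective fractional programming, power mean, proper efficiency.

## Introduction

Symmetric duality for a single ratio goes back to Chandra et al. [1]. Weir [2] treated several ratios, and Yang et al. [3] allowed nondifferentiable terms. Chen [4] studied higher-order multiobjective pairs without denominators. Ying [5] combined these features and stated weak, strong and converse duality theorems under higher-order $(F,\alpha,\rho,d)$-convexity. Higher-order fractional pairs over cones were later considered by Jayswal et al. [6], Dubey and Gupta [7], and Kaur and Sharma [8].

Without denominators, weak duality takes the form $\lambda^TW\leqq\lambda^TS$. A common value of the two programs therefore solves a scalar problem, and is properly efficient by Geoffrion's theorem [9]. With denominators, the weights in this inequality depend on the feasible points being compared, and the argument breaks down. Theorem 3.2 of [5] nevertheless asserts proper efficiency. Caution is suggested by the linear fractional case, where efficient points are proper on bounded polyhedra (Choo [10]) but need not be so on unbounded ones (see Huong and Yen [11]).

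In this paper we find the scalar problem that the common value $\bar S$ solves. For $C^2$ data, under the hypotheses of [5, Theorem 3.2] and under weaker ones, Theorem 3.2 below gives an exponent $\tau>0$ such that

$$\Big(\sum_{i=1}^k\pi_i\,(W_i/\bar S_i)^{-\tau}\Big)^{-1/\tau}\leqq1$$

for every nonnegative dual value $W$ with the same multiplier. The weights $\pi_i$ are explicit. No compactness and no uniform bounds on the denominators are assumed. We also prove that $\bar S$ is properly efficient among these values exactly when they are bounded.

Theorem 3.3 replaces the regularity hypotheses by conditions on the higher-order terms, at a given common value and under higher-order convexity. Theorem 3.4 is the converse theorem. Theorem 3.5 shows that, for $k\geqq2$, the dual values can dominate the whole region defined by the displayed inequality. Thus the inequality cannot be improved, and the proper efficiency claim of [5, Theorem 3.2] is false. To our knowledge, neither the inequality nor the boundedness criterion has appeared for symmetric fractional programs.

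The use of powers to convexify an efficient frontier is due to Li [12]; see also Goh and Yang [13] and Neussel and Stein [14]. Here we assume nothing about the smoothness of the dual frontier. The required curvature bound comes from the primal program, whose value set turns out to contain a ball with $\bar S$ on its boundary.

## Preliminaries

For vectors, $x<y$ and $x\leqq y$ are understood componentwise, and $x\le y$ means $x\leqq y$, $x\ne y$. Quotients, powers and exponentials of vectors are also componentwise. We write $e=(1,\dots,1)^T$ and $a^\pm=\max(\pm a,0)$.

The dual of a cone $Q$ is $Q^*=\{a:a^Tx\geqq0\ \forall x\in Q\}$. The normal cone of a convex set $C$ is denoted by $N_C$. If $C$ is compact and convex, $s(x|C)=\max_{z\in C}x^Tz$. For $z\in C$, the relations $z\in\partial s(x|C)$, $x\in N_C(z)$ and $x^Tz=s(x|C)$ are equivalent.

**Definition 2.1.** A point $\bar\zeta\in Z\subset R^k$ is *efficient* for maximization if no $\zeta\in Z$ satisfies $\bar\zeta\le\zeta$. It is *weakly efficient* if none satisfies $\bar\zeta<\zeta$. It is *properly efficient* if it is efficient and there is $M>0$ such that, whenever $\zeta\in Z$ and $\zeta_i>\bar\zeta_i$, some $j$ satisfies $\zeta_i-\bar\zeta_i\leqq M(\bar\zeta_j-\zeta_j)$. For minimization, apply these definitions to $-Z$. A *local* weakly efficient solution of a program is compared only with feasible solutions near it.

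**Definition 2.2** ([5]). Let $F_{x,u}$ be sublinear on $R^n$, let $\alpha=\alpha(x,u)>0$ and $\rho\in R$, and let $d$ be real valued. A differentiable function $\phi$ is *higher-order $(F,\alpha,\rho,d)$-convex* at $u$ with respect to $h$ if, for all $x$ and $p$,

$$\phi(x)-\phi(u)\geqq F_{x,u}\big(\alpha(\nabla\phi(u)+\nabla_ph(u,p))\big)+h(u,p)-p^T\nabla_ph(u,p)+\rho d^2(x,u).$$

We use the following multiplier rule [15, Theorem 6.1.1], in which $\partial$ is Clarke's generalized gradient.

**Lemma 2.1.** Let $\bar z$ locally minimize $\phi_0$ on a closed convex set $\Omega$ in a Euclidean space, subject to finitely many constraints $\phi_j\leqq0$ or $\phi_j=0$. Suppose that all these functions are locally Lipschitz. Then $0\in\sum_j\mu_j\partial\phi_j(\bar z)+N_\Omega(\bar z)$ for some $\mu\ne0$ whose entries for $\phi_0$ and for the inequalities are nonnegative.

For $\pi>0$ with $\pi^Te=1$, $\zeta\in R^k_+$ and $\tau\neq0$, define the power mean

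$$M_\tau(\zeta)=\Big(\sum_i\pi_i\zeta_i^\tau\Big)^{1/\tau}.$$

Its value is $0$ if $\tau<0$ and some $\zeta_i=0$. It is nondecreasing in $\zeta$ and in $\tau$. It is strictly increasing in $\tau$ when $\zeta>0$ is not a multiple of $e$.

**Lemma 2.2.** Let $e\in Z\subset R^k_+$. Put $\sigma=1$ for maximization and $\sigma=-1$ for minimization, and let $Z'=Z-\sigma R^k_+$.

(1) Suppose that $\sigma\pi^T(\zeta-e)\leqq o(|\zeta-e|)$ as $\zeta\to e$ in $Z'$. Then $e$ is efficient in $Z$. For $\sigma=-1$ it is properly efficient. For $\sigma=1$ it is properly efficient if and only if $Z$ is bounded.

(2) Suppose that the right side in (1) can be taken to be $O(|\zeta-e|^2)$. Then, for all large $\tau$, we have $M_{-\tau}\leqq1$ on $Z$ if $\sigma=1$, and $M_\tau\geqq1$ on $Z$ if $\sigma=-1$.

**Proof.** Let $\pi_0=\min_i\pi_i$.

(1) Put $\kappa=\pi_0/2$. Choose $\varepsilon>0$ such that $\sigma\pi^T(\zeta'-e)<\kappa|\zeta'-e|_\infty$ whenever $\zeta'\in Z'$ and $0<|\zeta'-e|_\infty\leqq\varepsilon$. For $\zeta\in Z$ let

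$$\Gamma=\max_i\sigma(\zeta_i-1),\qquad L=\max_j\sigma(1-\zeta_j).$$

Suppose that $\Gamma>0$ is attained at $i$, and put $\gamma=\min(\Gamma,\varepsilon)$. If $L\leqq\kappa\gamma$, then $Z'$ contains the point with $\zeta_i'=1+\sigma\gamma$ and $\zeta_j'=1-\sigma\kappa\gamma$ for $j\ne i$. This point has $\sigma\pi^T(\zeta'-e)\geqq\kappa\gamma$, a contradiction. Hence

$$L>\kappa\min(\Gamma,\varepsilon)\quad\text{whenever }\Gamma>0.$$

This gives efficiency. It gives proper efficiency if $\Gamma$ is bounded above on $Z$, which is automatic for $\sigma=-1$. For $\sigma=1$ we have $L\leqq1$, so proper efficiency in turn bounds $\Gamma$, and hence $Z$.

(2) The set $Y=\{\ell\in R^k:\exp(\sigma\ell)\in Z'\}$ satisfies $Y-R^k_+=Y$. For some $C>0$, we have $\pi^T\ell\leqq C|\ell|^2$ for all $\ell\in Y$ near $0$.

Suppose that $\ell\in Y$ and $\sum_i\pi_i\exp(-\tau\ell_i)<1$. Then $\tau\ell_i>-L_0$, where $L_0=\log(1/\pi_0)$. Put $L_1=(L_0+1)/\pi_0$ and $\nu_i=\min(\tau\ell_i,L_1)$, so that $|\nu|^2\leqq kL_1^2$.

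If $\nu=\tau\ell$, the inequality $\exp(-\nu_i)\geqq1-\nu_i+\frac12\exp(-L_1)\nu_i^2$ gives $\pi^T\nu>\frac12\pi_0\exp(-L_1)|\nu|^2$. Otherwise $\pi^T\nu\geqq\pi_0L_1-L_0=1$. In both cases $\pi^T\nu>\kappa'|\nu|^2$, with $\kappa'>0$ depending only on $\pi$.

But $\nu/\tau$ belongs to $Y$ and has norm at most $\sqrt kL_1/\tau$. For large $\tau$, independently of $\ell$, this yields $\pi^T\nu\leqq(C/\tau)|\nu|^2$, a contradiction. The assertion therefore holds at all positive points of $Z'$. At the remaining points of $Z$ it holds by convention if $\sigma=1$, and by continuity if $\sigma=-1$. □

## Higher-order symmetric duality

Let $Q_1\subset X\subset R^n$ and $Q_2\subset V\subset R^m$ be closed convex cones. For $i=1,\dots,k$, let $C_i,E_i\subset R^n$ and $D_i,F_i\subset R^m$ be nonempty compact convex sets. Let $f_i,g_i$ be functions of $(x,y)\in R^n\times R^m$. Let $H_i,G_i$ have a further argument $p_i\in R^m$, and let $\Phi_i,\Psi_i$ have a further argument $q_i\in R^n$. All these functions are of class $C^2$.

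At $(x,y,p_i)$ put

$$\begin{aligned}
A_i&=f_i+s(x|C_i)-y^Tz_i+H_i-p_i^T\nabla_pH_i,& a_i&=\nabla_yf_i-z_i+\nabla_pH_i,\\
B_i&=g_i-s(x|E_i)+y^Tr_i+G_i-p_i^T\nabla_pG_i,& b_i&=\nabla_yg_i+r_i+\nabla_pG_i,
\end{aligned}$$

and at $(u,v,q_i)$ put

$$\begin{aligned}
A_i^*&=f_i-s(v|D_i)+u^Tw_i+\Phi_i-q_i^T\nabla_q\Phi_i,& a_i^*&=\nabla_xf_i+w_i+\nabla_q\Phi_i,\\
B_i^*&=g_i+s(v|F_i)-u^Tt_i+\Psi_i-q_i^T\nabla_q\Psi_i,& b_i^*&=\nabla_xg_i-t_i+\nabla_q\Psi_i.
\end{aligned}$$

Write $c_i=a_i-S_ib_i$, $c=\sum_i\lambda_ic_i$, $c_i^*=a_i^*-W_ib_i^*$ and $c^*=\sum_i\lambda_ic_i^*$. We consider the following pair, in which $\lambda>0$ and $\lambda^Te=1$.

**(MFP)** Minimize $S$ over $(x,y,S,z,r,\lambda,p)$ subject to

$$A_i=S_iB_i,\quad B_i>0,\quad -c\in Q_2^*,\quad y^Tc\geqq0,\quad x\in X,\quad z_i\in D_i,\quad r_i\in F_i.$$

**(MFD)** Maximize $W$ over $(u,v,W,w,t,\lambda,q)$ subject to

$$A_i^*=W_iB_i^*,\quad B_i^*>0,\quad c^*\in Q_1^*,\quad u^Tc^*\leqq0,\quad v\in V,\quad w_i\in C_i,\quad t_i\in E_i.$$

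Let $\mathcal P(\lambda)$ and $\mathcal D(\lambda)$ be the sets of nonnegative objective vectors of feasible solutions of (MFP) and (MFD) with multiplier $\lambda$. We say that *weak duality holds for $\lambda$* if no $S\in\mathcal P(\lambda)$ and $W\in\mathcal D(\lambda)$ satisfy $S<W$.

The pair in [5] has $Q_1=R^n_+$, $Q_2=R^m_+$, $X=R^n$ and $V=R^m$. It is assumed there that numerators are nonnegative and denominators are positive at all feasible points. In that case $\mathcal P(\lambda)$ and $\mathcal D(\lambda)$ are the full value sets for the multiplier $\lambda$.

We begin with a parametric form of weak duality. Its last assertion is [5, Theorem 3.1], extended to cones.

**Theorem 3.1** (*Weak duality*). Let $(x,y,S,z,r,\lambda,p)$ and $(u,v,W,w,t,\lambda,q)$ be feasible, with $S,W\geqq0$. Suppose that the following hold for each $i$.

(H1) The functions $f_i(\cdot,v)+(\cdot)^Tw_i$ and $-g_i(\cdot,v)+(\cdot)^Tt_i$ are higher-order $(F,\alpha,\rho_i,d_i)$-convex at $u$ with respect to $\Phi_i$ and $-\Psi_i$, respectively. The functions $-f_i(x,\cdot)+(\cdot)^Tz_i$ and $g_i(x,\cdot)+(\cdot)^Tr_i$ are higher-order $(K,\bar\alpha,\bar\rho_i,\bar d_i)$-convex at $y$ with respect to $-H_i$ and $G_i$, respectively.

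(H2) $F_{x,u}(a)+a^Tu\geqq0$ for $a\in Q_1^*$, and $K_{v,y}(a)+a^Ty\geqq0$ for $a\in Q_2^*$.

(H3) $\psi_i:=g_i(x,v)-s(x|E_i)+v^Tr_i>0$.

Put

$$\varrho(T)=\sum_i\lambda_i\big[(1+W_i)\rho_id_i^2(x,u)+(1+T_i)\bar\rho_i\bar d_i^2(v,y)\big].$$

Then there is $\eta\in R^m$ with $\eta^Tc\leqq0$ such that, for all $T\in R^k_+$ and all $p_i',p_i''\in R^m$,

$$\sum_i\lambda_i\big[A_i(p_i')+\eta^Ta_i(p_i')-T_i\big(B_i(p_i'')+\eta^Tb_i(p_i'')\big)\big]\geqq\sum_i\lambda_i(W_i-T_i)\psi_i+\varrho(T).\tag{1}$$

Here the arguments $x,y,z,r$ are fixed. In particular, $\varrho(S)\geqq0$ implies $S\nleq W$.

**Proof.** Put $\varphi_i=f_i(x,v)+s(x|C_i)-v^Tz_i$. By (H1) and the definition of a support function,

$$\varphi_i\geqq A_i^*+F_{x,u}(\alpha a_i^*)+\rho_id_i^2,\qquad -\psi_i\geqq-B_i^*+F_{x,u}(-\alpha b_i^*)+\rho_id_i^2.$$

By (H2), $F_{x,u}(\alpha c^*)\geqq-\alpha u^Tc^*\geqq0$. Sublinearity now gives

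$$\sum_i\lambda_i(\varphi_i-W_i\psi_i)\geqq\sum_i\lambda_i(1+W_i)\rho_id_i^2.\tag{2}$$

Let $\eta$ be a subgradient at $-c$ of the sublinear function $a\mapsto K_{v,y}(\bar\alpha a)$. Then $K_{v,y}(\bar\alpha a)\geqq\eta^Ta$ for all $a$, with equality at $-c$. Thus (H2) gives $-\eta^Tc\geqq\bar\alpha y^Tc\geqq0$, and (H1) gives

$$A_i(p_i')+\eta^Ta_i(p_i')\geqq\varphi_i+\bar\rho_i\bar d_i^2,\qquad B_i(p_i'')+\eta^Tb_i(p_i'')\leqq\psi_i-\bar\rho_i\bar d_i^2.$$

Together with (2), these inequalities prove (1). For $T=S$ and $p_i'=p_i''=p_i$, the left side of (1) is $\eta^Tc\leqq0$. The last assertion follows from (H3). □

In what follows a bar denotes evaluation at the given solution. For a primal solution with $\bar S>0$ we put

$$J_i=H_i-\bar S_iG_i,\qquad \Lambda=\sum_i\bar\lambda_i\nabla_{yy}(f_i-\bar S_ig_i)(\bar x,\bar y),\qquad \omega_i=\bar\lambda_i\bar B_i,\qquad \pi_i=\frac{\bar\lambda_i\bar A_i}{\sum_j\bar\lambda_j\bar A_j}.$$

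Note that $\omega^T(T-\bar S)$ is a fixed positive multiple of $\pi^T(T/\bar S-e)$.

**Theorem 3.2** (*Strong duality*). Let $(\bar x,\bar y,\bar S,\bar z,\bar r,\bar\lambda,\bar p)$ be a local weakly efficient solution of (MFP). Suppose that:

(a) At $(\bar x,\bar y,0)$, the functions $H_i,G_i$ and all their first derivatives vanish, as do $\Phi_i,\Psi_i,\nabla_q\Phi_i,\nabla_q\Psi_i$.

(b) $\bar S>0$.

(c) With the derivatives of $J_i$ taken at $(\bar x,\bar y,\bar p_i)$:

  (i) each $\nabla_{pp}J_i$ is nonsingular;

  (ii) for some $\sigma\in\{1,-1\}$, we have $\sigma\bar p_i^T(\nabla_yJ_i-\nabla_pJ_i)\geqq0$ for all $i$, and $\sigma\xi^T\Lambda\xi>0$ for all $\xi\ne0$ orthogonal to $\bar c_1,\dots,\bar c_k$;

  (iii) $\bar c_1,\dots,\bar c_k$ are linearly independent.

Then $\bar p=0$, and $(\bar x,\bar y,\bar S,\bar w,\bar t,\bar\lambda,0)$ is feasible for (MFD) for some $\bar w,\bar t$. If weak duality holds for $\bar\lambda$, then for all sufficiently large $\tau$,

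$$M_{-\tau}(W/\bar S)\leqq1\qquad\text{for every }W\in\mathcal D(\bar\lambda).\tag{3}$$

In that case $\bar S$ is efficient in $\mathcal D(\bar\lambda)$, and it is properly efficient if and only if $\mathcal D(\bar\lambda)$ is bounded.

**Proof.** *Step 1: dual feasibility.* This step follows the multiplier argument of [5]. By homogeneity we may omit the constraint $\lambda^Te=1$. Write the cone constraint as $c+\chi=0$ with a new variable $\chi\in Q_2^*$. The strict inequalities are inactive, and the given point locally minimizes $\max_i(S_i-\bar S_i)$.

Lemma 2.1 supplies $(\mu,\beta,\gamma,\delta)\ne0$, with $\mu,\delta\geqq0$, for the Lagrangian

$$\mu\max_i(S_i-\bar S_i)+\sum_i\beta_i(A_i-S_iB_i)+\gamma^T(c+\chi)-\delta y^Tc.$$

Stationarity in $\chi$ gives $\gamma\in Q_2$. Put $\xi=\gamma-\delta\bar y$. Stationarity in $\lambda_i$ and $p_i$, together with (i), gives

$$\xi^T\bar c_i=0,\qquad\bar\lambda_i\xi=\beta_i\bar p_i.\tag{4}$$

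By (4), the mixed derivatives of $J_i$ cancel in the condition for $y$, which becomes

$$\sum_i(\beta_i-\delta\bar\lambda_i)\bar c_i+\sum_i\beta_i(\nabla_yJ_i-\nabla_pJ_i)+\Lambda\xi=0.\tag{5}$$

Multiplying by $\xi^T$ and using (4), we obtain

$$\sum_i\frac{\beta_i^2}{\bar\lambda_i}\,\bar p_i^T(\nabla_yJ_i-\nabla_pJ_i)+\xi^T\Lambda\xi=0.$$

Hence $\xi=0$ by (ii), and so $\beta_i\bar p_i=0$. By (a), the second sum in (5) vanishes. Now (iii) yields $\beta=\delta\bar\lambda$.

Stationarity in $S$ gives $\mu=\sum_i\beta_i\bar B_i$. If $\delta=0$, all the multipliers would vanish. Therefore $\delta>0$, $\beta>0$, $\bar p=0$ and $\bar y=\gamma/\delta\in Q_2\subset V$.

The conditions for $z_i$ and $r_i$ are $\beta_i\bar y\in N_{D_i}(\bar z_i)$ and $\beta_i\bar S_i\bar y\in N_{F_i}(\bar r_i)$. With (b), they give $\bar y^T\bar z_i=s(\bar y|D_i)$ and $\bar y^T\bar r_i=s(\bar y|F_i)$.

By (a), the condition for $x$ provides $\bar w_i\in\partial s(\bar x|C_i)$ and $\bar t_i\in\partial s(\bar x|E_i)$ such that $-\delta c^*\in N_X(\bar x)$ at the proposed dual point. Thus $c^*\in X^*\subset Q_1^*$ and $\bar x^Tc^*=0$. At that point $A_i^*=\bar A_i$ and $B_i^*=\bar B_i$, so it is feasible.

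*Step 2: an open set of primal values.* Fix $\bar x,\bar z,\bar r,\bar\lambda$. For $T=\bar S+\Delta$, consider the following $C^1$ equations in $(y,p)$:

$$A_i-T_iB_i=0\quad(i=1,\dots,k),\qquad\sum_i\bar\lambda_i(a_i-T_ib_i)=\bar c.\tag{6}$$

At $(y,p,T)=(\bar y,0,\bar S)$, the first $k$ equations have the independent $y$-gradients $\bar c_i$ and zero $p$-gradients. The last block has the nonsingular derivative $\bar\lambda_1\nabla_{pp}J_1$ with respect to $p_1$. So the Jacobian in $(y,p)$ has full row rank. By the implicit function theorem, for every small $\Delta$ the system (6) has a solution with $|y-\bar y|+|p|=O(|\Delta|)$.

By (a), the terms $H_i$, $G_i$, $p_i^T\nabla_pH_i$ and $p_i^T\nabla_pG_i$ are $O(|\Delta|^2)$ at this solution. The first $k$ equations therefore give

$$\bar c_i^T(y-\bar y)=\bar B_i\Delta_i+O(|\Delta|^2).$$

Summing with weights $\bar\lambda_i$, we get

$$y^T\bar c=\bar y^T\bar c+\omega^T\Delta+O(|\Delta|^2).\tag{7}$$

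The solution of (6), with $S=T$, satisfies every constraint of (MFP) except possibly $y^T\bar c\geqq0$. Since $\bar y^T\bar c\geqq0$, equation (7) shows that for some $\varepsilon,C>0$,

$$U=\{\bar S+\Delta:\ |\Delta|<\varepsilon,\ \omega^T\Delta>C|\Delta|^2\}\subset\mathcal P(\bar\lambda).$$

*Step 3: the global inequality.* Suppose that $T\in U$ and $T\leqq W\in\mathcal D(\bar\lambda)$. Since $U$ is open, it contains a vector strictly smaller than $W$. This contradicts weak duality. Hence

$$\omega^T(T-\bar S)\leqq C|T-\bar S|^2\quad\text{for all }T\in\mathcal D(\bar\lambda)-R^k_+\text{ near }\bar S.$$

Both parts of Lemma 2.2 now apply, for maximization, to $Z=\mathcal D(\bar\lambda)/\bar S$. □

Condition (iii) excludes the cases $k>m$ and $\bar c=0$. The next theorem starts from a common value and uses no part of (c).

**Theorem 3.3** (*Duality at a common value*). Let $(\bar x,\bar y,\bar S,\bar z,\bar r,\bar\lambda,0)$ be feasible for (MFP), with $0<\bar S\in\mathcal D(\bar\lambda)$. Let $H_i,G_i,\nabla_pH_i,\nabla_pG_i$ vanish at $(\bar x,\bar y,0)$. For this point and every dual feasible solution with multiplier $\bar\lambda$ and $W\geqq0$, assume (H1)–(H3) and $\varrho\geqq0$ on $R^k_+$. The last condition holds, for example, if all $\rho_i,\bar\rho_i\geqq0$. For $p\in R^m$ put

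$$J(p)=\sum_i\bar\lambda_iJ_i(\bar x,\bar y,p),\qquad\hat g_i(p)=\bar B_i+\bar b_i^Tp+G_i(\bar x,\bar y,p).$$

(A) If $J$ has a strict local maximum at $0$, then $\bar S$ is efficient in $\mathcal D(\bar\lambda)$. It is properly efficient if and only if $\mathcal D(\bar\lambda)$ is bounded.

(B) If $\nabla^2J(0)$ is negative definite, then (3) also holds for all large $\tau$.

(C) Let $\tau>0$. If every $\hat g_i$ is nonnegative and $\hat g_i^{\tau/(1+\tau)}$ is convex, then (3) holds with this $\tau$, and the conclusions of (A) hold.

**Proof.** Put $\hat f_i(p)=\bar A_i+\bar a_i^Tp+H_i(\bar x,\bar y,p)$. Then

$$\begin{aligned}A_i(p)+\eta^Ta_i(p)&=\hat f_i(p)+(\eta-p)^T\nabla\hat f_i(p),\\ B_i(p)+\eta^Tb_i(p)&=\hat g_i(p)+(\eta-p)^T\nabla\hat g_i(p).\end{aligned}$$

Let $0\leqq T=\bar S+\Delta\leqq W\in\mathcal D(\bar\lambda)$, and take $\eta$ from Theorem 3.1. The right side of (1) is then nonnegative.

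For (A) and (B), fix a closed ball about $0$ on which $0$ is the only maximizer of $J$. Let $p_T$ maximize, on this ball, the function

$$\Theta_T(p)=\sum_i\bar\lambda_i\big(\hat f_i(p)-T_i\hat g_i(p)\big)-\bar c^Tp=J(p)-\sum_i\bar\lambda_i\Delta_i\hat g_i(p).$$

As $\Delta\to0$, we have $\Theta_T\to J$ uniformly on the ball. Hence $p_T\to0$, and $\nabla\Theta_T(p_T)=0$ for small $\Delta$. Taking $p_i'=p_i''=p_T$ in (1) gives $0\leqq\Theta_T(p_T)+\eta^T\bar c\leqq\Theta_T(p_T)$. Consequently, with $C$ independent of $T$ and $W$,

$$\omega^T\Delta\leqq J(p_T)+C|\Delta||p_T|.$$

In case (A) the right side is at most $o(|\Delta|)$. In case (B), $J(p)\leqq-\kappa|p|^2$ near $0$ for some $\kappa>0$, so the right side is at most $C^2|\Delta|^2/(4\kappa)$. Lemma 2.2 proves both assertions.

For (C), let $\zeta=W/\bar S$. We may assume $\zeta>0$. Put $\nu=1+1/\tau$ and $s_i=1+\bar b_i^T\eta/(\nu\bar B_i)$. The tangent inequality for $\hat g_i^{1/\nu}$ at $0$ gives $\hat g_i(\eta)\geqq\bar B_i(s_i^+)^\nu$.

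Apply (1) with $T=W$, $p_i'=0$ and $p_i''=\eta$. Using $\eta^T\bar c\leqq0$ and dividing by $\sum_j\bar\lambda_j\bar A_j$, we obtain

$$0\leqq\sum_i\pi_i\big[1+\nu(s_i-1)-\zeta_i(s_i^+)^\nu\big]\leqq(\nu-1)\Big(\sum_i\pi_i\zeta_i^{-\tau}-1\Big).$$

The second inequality holds because the $i$th bracket is largest at $s_i=\zeta_i^{-\tau}$. This proves (3). Since $M_{-\tau}$ is nondecreasing and has gradient $\pi$ at $e$, Lemma 2.2(1) applies as well. □

**Theorem 3.4** (*Converse duality*). Let $(\bar u,\bar v,\bar W,\bar w,\bar t,\bar\lambda,\bar q)$ be a local weakly efficient solution of (MFD), with $\bar W>0$. At $(\bar u,\bar v,0)$, suppose that $\Phi_i,\Psi_i$ and all their first derivatives vanish, as do $H_i,G_i,\nabla_pH_i,\nabla_pG_i$. Suppose that (c) holds at this solution, with $J_i$, $\bar c_i$, $\bar p_i$, $\bar S$, $\nabla_y$, $\nabla_p$ replaced by $\Phi_i-\bar W_i\Psi_i$, $\bar c_i^*$, $\bar q_i$, $\bar W$, $\nabla_x$, $\nabla_q$, also in the definition of $\Lambda$.

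Then $\bar q=0$, and $(\bar u,\bar v,\bar W,\bar z,\bar r,\bar\lambda,0)$ is feasible for (MFP) for some $\bar z,\bar r$. If weak duality holds for $\bar\lambda$, then $\bar W$ is properly efficient in $\mathcal P(\bar\lambda)$. In that case, with $\pi_i$ proportional to $\bar\lambda_i\bar A_i^*$ and for all large $\tau$,

$$M_\tau(S/\bar W)\geqq1\qquad\text{for every }S\in\mathcal P(\bar\lambda).$$

**Proof.** Interchange the first two arguments of all functions, and make the exchanges

$$f\leftrightarrow g,\quad H\leftrightarrow\Psi,\quad G\leftrightarrow\Phi,\quad C_i\leftrightarrow F_i,\quad D_i\leftrightarrow E_i,\quad(Q_1,X)\leftrightarrow(Q_2,V).$$

For $W>0$ we have $\sum_i\lambda_iW_i(b_i^*-W_i^{-1}a_i^*)=-c^*$. So the old dual solutions with positive values correspond to the new primal solutions with values $1/W$ and multipliers proportional to $(\lambda_iW_i)$. The same holds with primal and dual interchanged. The hypotheses become (a)–(c), with $\sigma$ reversed, and Theorem 3.2 gives the feasibility assertion.

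Now return to the original data and fix $\bar v,\bar w,\bar t,\bar\lambda$. As in Step 2, for $T=\bar W+\Delta$ solve

$$A_i^*=T_iB_i^*\quad(i=1,\dots,k),\qquad\sum_i\bar\lambda_i(a_i^*-T_ib_i^*)=\bar c^*$$

for $(u,q)$. With $\omega_i=\bar\lambda_i\bar B_i^*$, equation (7) becomes

$$u^T\bar c^*=\bar u^T\bar c^*+\omega^T\Delta+O(|\Delta|^2).$$

Since $\bar u^T\bar c^*\leqq0$, the set $\mathcal D(\bar\lambda)$ contains an open set $\{\bar W+\Delta:|\Delta|<\varepsilon,\ \omega^T\Delta<-C|\Delta|^2\}$. By weak duality, this set misses $\mathcal P(\bar\lambda)+R^k_+$. Apply Lemma 2.2 for minimization. □

We finally show that (3) is best possible, already in the original setting of [5].

**Theorem 3.5** (*Sharpness*). Let $k\geqq2$, $\tau>0$, and $\pi>0$ with $\pi^Te=1$. There is an instance with $Q_1=R^n_+$, $Q_2=R^m_+$, $X=R^n$ and $V=R^m$ that has the following properties.

(A) All numerators and denominators are positive. Every feasible pair with a common multiplier satisfies (H1)–(H3) and $\varrho=0$.

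(B) Some properly efficient solution of (MFP) satisfies (a)–(c). It has $\bar S=e$, weights $\pi$, and a negative definite $\Lambda$.

(C) Every $\zeta\in R^k_+$ with $M_{-\tau}(\zeta)\leqq1$ satisfies $\zeta\leqq W$ for some $W\in\mathcal D(\bar\lambda)$.

In particular, all hypotheses of [5, Theorem 3.2] hold, but the dual solution is not properly efficient.

**Proof.** *The data.* Take $n=1$, $m=k+1$ and $y=(y_0,\dots,y_k)$, and let all the compact sets be $\{0\}$. Put $\theta=1/(2\tau)$, $h(a)=\sqrt{1+a^2}-1$, and $s_j=s_j(y)=\exp(y_j-1)$ for $1\leqq j\leqq k$. Choose $\kappa\in(0,1)$ with

$$\sqrt{1+a}\leqq1+\tfrac a2-\kappa h(a)\quad(a\geqq-1),\qquad\exp a\geqq1+a+\kappa h(a)\quad(a\in R).\tag{8}$$

Such a $\kappa$ exists. Indeed, the quotients $(1+a/2-\sqrt{1+a})/h(a)$ and $(\exp a-1-a)/h(a)$ are continuous and positive for $a\ne0$, and have positive (possibly infinite) limits at $0$ and at infinity.

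For $\varepsilon\in(0,1)$, to be chosen small, define

$$\begin{aligned}
f_i&=(1-\varepsilon)s_i+2\varepsilon\sum_{j=1}^k\pi_j\sqrt{s_j},& g_i&=\frac{s_i^{1+\theta}}{(\pi^Ts)^\theta}+\varepsilon\exp y_0,\\
H_i&=-2\kappa\varepsilon\sum_{j=1}^k\pi_j\sqrt{s_j}\,h(p_{ij}),& G_i&=\kappa\varepsilon\exp(y_0)\,h(p_{i0}),\\
\Phi_i&=-q_i\sum_{j=0}^k(v_j^-)^3,&\Psi_i&=0.
\end{aligned}$$

These functions are $C^2$. Since $-1<h(a)-ah'(a)\leqq0$, all numerators and denominators are positive. The constraints on $c^*$ say exactly that $v\geqq0$. Thus, for every $\lambda$,

$$\mathcal D(\lambda)=\mathcal D=\{f(v)/g(v):v\geqq0\}.$$

*Proof of (A).* Take $\alpha=\bar\alpha=1$, $\rho_i=0$ and $F_{x,u}(a)=|u|a$. The conditions on $F$ in (H1) and (H2) are immediate, and so is (H3). Let $K_{v,y}(a)=\eta^Ta$, where

$$\eta_0=v_0^+-y_0,\qquad\eta_j=\exp(v_j^+-y_j)-1\quad(j\geqq1).$$

Then $\eta+y\geqq v^+\geqq0$, so (H2) holds for all $v,y$.

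We have $s_j(v^+)=s_j(y)(1+\eta_j)$. The first term of $g_i$ is convex in $s$, being a perspective of a convex power. Hence (8) gives

$$f_i(v^+)\leqq f_i(y)+\eta^T\nabla f_i(y)+H_i(y,\eta),\qquad g_i(v^+)\geqq g_i(y)+\eta^T\nabla g_i(y)+G_i(y,\eta).$$

As $H_i$ is concave and $G_i$ is convex in $p_i$, each may be replaced here by its tangent plane at any $p_i$. This proves the rest of (H1), with

$$\bar\rho_i=-1,\qquad\bar d_i^2(v,y)=|f_i(v)-f_i(v^+)|+|g_i(v)-g_i(v^+)|.$$

At dual feasible points $\bar d_i=0$, so $\varrho=0$.

*Conditions (a)–(c).* Take $\bar x=0$, $\bar y=(0,1,\dots,1)$, $\bar\lambda=\pi$ and $\bar p=0$. Then $\bar A_i=\bar B_i=1+\varepsilon$. If $e_i$ denotes the $i$th unit vector of $R^k$, then

$$\bar c_i=\big(-\varepsilon,\,-(\theta+\varepsilon)(e_i-\pi)\big),\qquad\bar c=(-\varepsilon,0).\tag{9}$$

The point is therefore feasible, with $\bar S=e$ and weights $\pi$, and the $\bar c_i$ are independent. Conditions (a) and (b) are clear, and $\nabla_{pp}J_i=-\kappa\varepsilon\operatorname{diag}(1,2\pi_1,\dots,2\pi_k)$.

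The function $\sum_i\pi_i(f_i-g_i)$ has a negative definite Hessian in $(y_0,s)$. Its $s$-gradient vanishes at the point, so its Hessian $\Lambda$ in $y$ is negative definite too. The sign condition in (ii) holds because $\bar p=0$.

*Proof of (C).* By increasing $\zeta$, we may assume that $\zeta>0$ and $M_{-\tau}(\zeta)=1$. Let $\Sigma=\{s>0:\pi^Ts=1\}$ and

$$P(\zeta)=\zeta^{-1/\theta}/\big(\pi^T\zeta^{-1/\theta}\big)\in\Sigma.$$

Two positive vectors are proportional exactly when they have the same image under $P$.

Let $R^\varepsilon(s)$ be the vector $f/g$ at $y_0=0$. It belongs to $\mathcal D$ whenever all $s_j\geqq\exp(-1)$. Put $\mu_\varepsilon(s)=\sum_i\pi_iR_i^\varepsilon(s)^{-\tau}$. On $\Sigma$ we have

$$R^0(s)=s^{-\theta},\qquad P(R^0(s))=s,\qquad\mu_0(s)=\sum_i\pi_i\sqrt{s_i}.$$

Also $\mu_\varepsilon(e)=1$, and (9) gives $\nabla\mu_\varepsilon(e)=0$.

Fix a closed ball $\mathcal B\subset\Sigma$ about $e$ on which all $s_j\geqq\exp(-1)$. Let $\mathcal B'$ be the concentric ball of half the radius. As $\varepsilon\to0$, we have $R^\varepsilon\to R^0$ in $C^2(\mathcal B)$. Hence the following three statements hold for small $\varepsilon$.

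- The function $\mu_\varepsilon$ is concave on $\mathcal B$, since $\mu_0$ has a negative definite Hessian. So $\mu_\varepsilon\leqq1$ on $\mathcal B$.
- $P(R^\varepsilon(\mathcal B))\supset\mathcal B'$. Indeed, for $s'\in\mathcal B'$ the map $s\mapsto s'+s-P(R^\varepsilon(s))$ sends $\mathcal B$ into itself, and Brouwer's theorem applies.
- $(1-\varepsilon)^\tau>\sup_{\Sigma\setminus\mathcal B'}\mu_0$. The supremum is less than $1$ because $\mu_0$ is strictly concave on the compact closure of $\Sigma$, with its maximum at $e$.

Fix such an $\varepsilon$. If $P(\zeta)\in\mathcal B'$, then $\zeta$ is proportional to some $W=R^\varepsilon(s)$ with $s\in\mathcal B$. Since $M_{-\tau}(W)\geqq1$, we get $\zeta\leqq W\in\mathcal D$.

If $s=P(\zeta)\notin\mathcal B'$, then $R^\varepsilon(Ls)\to(1-\varepsilon)s^{-\theta}$ as $L\to\infty$. The limit is proportional to $\zeta$, and its mean $M_{-\tau}$ exceeds $1$ by the third statement. So $\zeta<R^\varepsilon(Ls)\in\mathcal D$ for large $L$. This proves (C).

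*Proper efficiency.* By Theorem 3.1, weak duality holds for every $\lambda$. If a primal value had $M_{-\tau}(S)<1$, then (C) would give $S<S/M_{-\tau}(S)\leqq W$ for some $W\in\mathcal D$, which is impossible. Hence every primal value, for any $\lambda$, satisfies

$$\pi^TS\geqq M_{-\tau}(S)\geqq1=\pi^T\bar S.$$

A minimizer of a positively weighted sum is properly efficient [9], which completes (B).

Finally, $\{M_{-\tau}\leqq1\}$ is unbounded for $k\geqq2$. Thus $\mathcal D$ is unbounded, and by Theorem 3.2 the value $\bar S$ is not properly efficient in it. □

**Remark 3.1.** (1) Theorems 3.2 and 3.5 together give an exact description for $k\geqq2$. A set $Z\subset R^k_+$ lies in $\mathcal D(\bar\lambda)/\bar S-R^k_+$, for some instance of Theorem 3.2 with weak duality and weights $\pi$, if and only if $M_{-\tau}\leqq1$ on $Z$ for some $\tau>0$. In particular, no single exponent serves all instances.

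(2) In Theorem 3.3(C), nonnegative quadratic functions $\hat g_i$ give $\tau=1$, the harmonic mean. Log-convex functions $\hat g_i$ give every $\tau>0$, and hence $\prod_i(W_i/\bar S_i)^{\pi_i}\leqq1$.

(3) The exponent in Theorem 3.3(C) is sharp for $k\geqq2$. Take $X=Q_1=R_+$, $V=Q_2=R^k_+$, all compact sets $\{0\}$, and $H_i=\Phi_i=\Psi_i=0$. Let $\chi$ be smooth, positive and convex, with $\chi(a)=a$ for $a\geqq\frac12$. Put

$$f_i=y_i+\frac{\pi^Ty-1}{\tau},\qquad g_i=\chi(y_i)^{1+1/\tau},\qquad G_i=g_i(y+p_i)-g_i(y)-p_i^T\nabla g_i(y).$$

The hypotheses hold at $\bar x=0$, $\bar y=e$, $\bar\lambda=\pi$, with $F_{x,u}(a)=(x-u)a$, $K_{v,y}(a)=(v-y)^Ta$, $\alpha=\bar\alpha=1$ and $\rho_i=\bar\rho_i=0$. For $v\ne e$ near $e$ with $\pi^Tv=1$, the dual value $v^{-1/\tau}$ has $M_{-\tau}=1$. It therefore violates (3) for every smaller positive exponent.

(4) Strictness cannot be omitted in Theorem 3.3(A). In the setting of the previous example take $k=2$, $G_i=0$, $\bar y=0$, $\bar\lambda=e/2$ and

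$$f_1=1+2y_1,\quad g_1=1+y_1,\quad f_2=1+y_2,\quad g_2=1+y_1+y_2.$$

Then $J=0$ and $\mathcal D(\bar\lambda)$ is bounded. The dual values at $v=(1,j)$ tend to $(3/2,1)$ as $j\to\infty$, so $\bar S=e$ is not properly efficient.

## References

1. Chandra, S, Craven, BD, Mond, B: Symmetric dual fractional programming. Z Oper Res. **29**, 59–64 (1985)
2. Weir, T: Symmetric dual multiobjective fractional programming. J Aust Math Soc Ser A. **50**, 67–74 (1991)
3. Yang, XM, Wang, SY, Deng, XT: Symmetric duality for a class of multiobjective fractional programming problems. J Math Anal Appl. **274**, 279–295 (2002)
4. Chen, XH: Higher-order symmetric duality in nondifferentiable multiobjective programming problems. J Math Anal Appl. **290**, 423–435 (2004)
5. Ying, G: Higher-order symmetric duality for a class of multiobjective fractional programming problems. J Inequal Appl. **2012**, 142 (2012)
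6. Jayswal, A, Ahmad, I, Prasad, AK: Higher order fractional symmetric duality over cone constraints. J Math Model Algorithms Oper Res. **14**, 91–101 (2015)
7. Dubey, R, Gupta, SK: Duality for a nondifferentiable multiobjective higher-order symmetric fractional programming problems with cone constraints. J Nonlinear Anal Optim. **7**, 1–15 (2016)
8. Kaur, A, Sharma, MK: Higher order symmetric duality for multiobjective fractional programming problems over cones. Yugosl J Oper Res. **32**, 29–44 (2022)
9. Geoffrion, AM: Proper efficiency and the theory of vector maximization. J Math Anal Appl. **22**, 618–630 (1968)
10. Choo, EU: Proper efficiency and the linear fractional vector maximum problem. Oper Res. **32**, 216–220 (1984)
11. Huong, NTT, Yen, ND: Improperly efficient solutions in a class of vector optimization problems. arXiv:2008.00491 (2020)
12. Li, D: Convexification of a noninferior frontier. J Optim Theory Appl. **88**, 177–196 (1996)
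13. Goh, CJ, Yang, XQ: Convexification of a noninferior frontier. J Optim Theory Appl. **97**, 759–768 (1998)
14. Neussel, F, Stein, O: On supportedness-promoting image space transformations in multiobjective optimization. Optimization (2026). doi:10.1080/02331934.2026.2680422
15. Clarke, FH: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
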